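# Optimal NP-Hardness of State Space Estimation for Programs Without Control Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the number $C(P)$ of Mazurkiewicz traces of a concurrent program can be predicted under sequential consistency. Balasubramanian et al. ruled out the approximation ratio $2^{n^{1-\epsilon}}$, using programs that evaluate a formula and branch on the result. We find the best possible ratio, up to an arbitrarily small constant in the exponent, and show that no branching is needed. Our programs are straight-line, each location has a single writer, and no thread both reads and writes. For such programs with $n$ events and every small $\epsilon>0$, it is NP-hard to distinguish $C(P)\le (n!)^{\epsilon}$ from $C(P)\ge (n!)^{1-\epsilon}$. Unless RP = NP, the ratio $(n!)^{1/2-\epsilon}$ is therefore out of reach in polynomial time, although always answering $\sqrt{n!}$ achieves $(n!)^{1/2}$. Unless NP has randomized quasi-polynomial-time algorithms, even a subexponential count cannot be told from $(n!)^{1-\epsilon}$. Under release–acquire, the executions of the same programs can be counted exactly in polynomial time.

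## 1 Introduction

How much work will partial order reduction leave for a model checker? An optimal DPOR algorithm such as TruSt [2] visits one execution per Mazurkiewicz trace, so the answer is governed by the number $C(P)$ of traces of the program $P$.

Balasubramanian, Khoshechin Jorshari, Majumdar, Mathur, and Zhang [1] studied this quantity. They obtained polynomial-time unbiased estimators for it by combining TruSt with Knuth's method [3] and stochastic enumeration [4]. They also proved that, unless RP = NP, it cannot be approximated within $2^{n^{1-\epsilon}}$ on programs of size $n$.

In their hard programs, one thread collects an assignment, evaluates a formula, and enters a region full of races only if the formula holds. The difficulty is thus placed in the sequential code, and enlarging the guarded region enlarges the ratio. This leaves room for hope that estimators do well once they know which accesses each thread will perform. We therefore ask:

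> **Estimation without control flow:** Given the exact sequence of reads and writes of every thread, how accurately can the number of traces be computed in polynomial time?

In this setting nothing is hidden behind a condition. Every interleaving is feasible, and all interleavings execute the same $n$ instructions. The count lies between $1$ and $n!$, so the answer $\sqrt{n!}$ is off by a factor of at most $\sqrt{n!}$.

We show that, unless RP = NP, no efficient algorithm improves the exponent $1/2$ of this guess. The bound holds for *broadcast programs*: straight-line programs in which each thread only reads or only writes, and each location has at most one writer.

The proof rests on a simple effect. A read has many possible sources when it runs while its location is being rewritten, and few otherwise. Most traces therefore come from schedules that keep the right writers busy with the right locations at the right times. All readers must share one such schedule, and writers cannot move backwards. We call the resulting optimization problem *chain coverage*, and show that it is NP-hard to distinguish full coverage from almost none.

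**Contributions.**

- We prove that $(n!)^{\epsilon}$ traces are NP-hard to distinguish from $(n!)^{1-\epsilon}$ for broadcast programs. Unless RP = NP, this gives the optimal inapproximability exponent, and it forces every nonnegative polynomial-time unbiased estimator to underestimate some programs by a factor $(n!)^{1-2\epsilon}$ with high probability (Section 2).
- Under stronger standard assumptions, we lower the first threshold to a subexponential one and, separately, obtain hardness with polylogarithmically many threads (Section 2).
- We give simple algorithms that limit further strengthening, including exact counting for broadcast programs under release–acquire (Section 5).

## 2 The Estimation Problem Without Control Flow

### 2.1 Straight-Line Programs and Execution Graphs

A *straight-line program* consists of $k$ threads. Each is a fixed nonempty sequence of reads $\mathsf R(x)$ and writes $\mathsf W(x)$ of shared locations. Writes store constants, and the values read are never used. The size $n$ is the total number of instructions, which we also call *events*. Logarithms are to base 2.

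An *interleaving* is a total order on the events that extends the order of each thread. It induces an *execution graph* with two relations:

- $\mathsf{rf}$ gives each read its *source*, which is the last preceding write to its location, or the initialization if there is none.
- $\mathsf{mo}$ orders the writes to each location.

As in [1], $C(P)$ is the number of distinct graphs induced by interleavings. Two events *conflict* if they access the same location and at least one is a write. Two interleavings induce the same graph exactly when they order every conflicting pair alike, so $C(P)$ is the number of Mazurkiewicz traces. Counting interleavings gives

$$1\le C(P)\le \min(k^n,\ n!).$$

In a broadcast program, $\mathsf{mo}$ is fixed by the code. Hence $C(P)$ is also the number of reads-from classes. It is the number of graphs under TSO as well, since TSO only lets a read overtake an earlier write of the same thread. Our lower bounds apply unchanged to both counts.

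### 2.2 Counting Execution Graphs: Optimal Hardness

Our main result is the following (proof in Appendix C).

**Theorem 1.** *Fix $0<\epsilon<1/2$. For broadcast programs, it is NP-hard to distinguish*

*(a) $C(P)\ge (n!)^{1-\epsilon}$ from $C(P)\le (n!)^{\epsilon}$;*

*(b) $C(P)\ge k^{(1-\epsilon)n}$ from $C(P)\le k^{\epsilon n}$, even when $k\le n^{\epsilon}$ and $P$ has at least $k^{(1-\epsilon)n}$ interleavings.*

Part (b) says that, on a logarithmic scale, it is hard to tell whether partial order reduction saves almost nothing or almost everything. Stronger assumptions give more (proof in Appendix C).

**Theorem 2.** *Fix $0<\epsilon<1/2$ and $0<\gamma<1$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized polynomial-time algorithm distinguishes broadcast programs with $C(P)\ge(n!)^{1-\epsilon}$ from those with*

$$\log C(P)\le n\big/2^{(\log n)^{1-\gamma}}.$$

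*(b) Under the randomized Exponential Time Hypothesis, there is a constant $d$ such that no randomized polynomial-time algorithm distinguishes $C(P)\ge k^{(1-\epsilon)n}$ from $C(P)\le k^{\epsilon n}$ for broadcast programs with $k\le(\log n)^d$.*

Following [1], an $(f,\rho)$-*approximate counter* returns a value in $[C(P)/f(n),\,C(P)f(n)]$ with probability at least $1-\rho$. Answering $\sqrt{n!}$ is an $((n!)^{1/2},0)$-approximate counter.

**Corollary 3.** *Unless RP = NP, for no $0<\epsilon<1/2$ is there a polynomial-time $((n!)^{1/2-\epsilon},1/3)$-approximate counter for broadcast programs.*

*Proof.* Apply Theorem 1(a) with $\epsilon/2$. Comparing the counter's output with $\sqrt{n!}$ separates the two cases with probability at least $2/3$. So NP $\subseteq$ BPP, which implies RP = NP. ∎

An *unbiased estimator* is a randomized algorithm whose expected output is $C(P)$.

**Corollary 4.** *Let $A$ be a polynomial-time unbiased estimator with nonnegative outputs. Fix $0<\epsilon<1/2$ and an integer $d\ge1$. Unless RP = NP, for infinitely many $n$ there is a broadcast program of size $n$ with*

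$$C(P)\ge(n!)^{1-\epsilon}\qquad\text{and}\qquad \Pr[A(P)>(n!)^{\epsilon}]\le n^{-d}.$$

*Proof.* Suppose not. Run $A$ independently $2n^d$ times, and accept if some output exceeds $(n!)^\epsilon$. For large $n$, a program with $C(P)\ge(n!)^{1-\epsilon/2}$ is accepted with probability at least $1-e^{-2}$. By Markov's inequality, one with $C(P)\le(n!)^{\epsilon/2}$ is accepted with probability at most $2n^d(n!)^{-\epsilon/2}=o(1)$. Theorem 1(a) now gives NP $\subseteq$ BPP. ∎

The corollary covers Algorithms P, T, and S of [1], with any polynomial budget and averaged over polynomially many trials.

## 3 From Chains to Programs

### 3.1 Chain Coverage

An instance $I$ of *chain coverage* has a set $J$ of *dials*, each with positions $[B]=\{1,\dots,B\}$, and a nonempty list $\mathcal Q$ of *requests*. A request is a list of exactly $D$ *probes*. A probe is a pair $(j,S)$ with $j\in J$ and $\emptyset\ne S\subseteq[B]$. Every dial occurs in some probe. We put $|I|=|J|B|\mathcal Q|D$.

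A *configuration* is a vector $a\in[B]^J$. The probe $(j,S)$ is *live* at $a$ if $a_j\in S$, and $\mathrm{cov}(q,a)$ is the fraction of the probes of $q$ that are live at $a$. A *chain* is a nonempty set of configurations that is totally ordered under coordinatewise comparison. Each request may pick its best configuration on the chain:

$$\mathrm{val}(I)=\max_{\text{chains }\mathcal A}\ \ \mathbb E_{q\in\mathcal Q}\ \max_{a\in\mathcal A}\mathrm{cov}(q,a).$$

We call $I$ *perfect* if there are configurations $a^1,a^2,\dots$, strictly increasing in every coordinate, such that each request has coverage 1 at one of them.

**Example 5.** Consider the writers $\mathsf W(x)^m\,\mathsf W(y)^m$ and $\mathsf W(x')^m\,\mathsf W(y')^m$. Each is a dial with two positions. A reader that alternately polls $y$ and $x'$ has many choices for all its reads only in configuration $(2,1)$. A reader that polls $x$ and $y'$ needs $(1,2)$. No chain contains both configurations, and the instance with these two requests has value $3/4$. ∎

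### 3.2 The Program

Fix an instance $I$ and integers $\mu\ge1$, $z\ge2$, and $T\ge z|J|B$. The program $P(I,\mu,z,T)$ has a separate location $x_p$ for each of the $|\mathcal Q|D$ probe occurrences $p$, and two kinds of threads.

- **Writers.** Dial $j$ becomes a thread that runs *blocks* $1,\dots,B$ in order. Block $b$ consists of $m=\mu T$ *sweeps*. A sweep writes once to every $x_p$ with $p=(j,S)$ and $b\in S$.
- **Readers.** Request $q$ becomes $M=z\mu B$ identical threads. Each makes $T$ *passes*, and a pass reads the $D$ locations of $q$ in order.

This is a broadcast program. Each reader has $\ell=TD$ events. The numbers of threads, reads, and writes satisfy

$$k=|J|+M|\mathcal Q|,\qquad n_R=M|\mathcal Q|\ell,\qquad n_W\le mB|\mathcal Q|D=n_R/z. \tag{1}$$

Almost all events are reads, and essentially only the reads of live probes contribute to the count (proof in Appendix A).

**Proposition 6.** *Let $P=P(I,\mu,z,T)$.*

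*(a) If $I$ is perfect, then $C(P)\ge(\mu/D)^{n_R}$.*

*(b) For every $I$, we have $C(P)\le(ek)^{(\mathrm{val}(I)+3/z)\,n_R}$.*

## 4 Hardness of Chain Coverage

It remains to create a gap in the value. We give the construction here and prove its soundness in Appendix B.

**Proposition 7.** *Given a 3CNF formula $\psi$ of size $N\ge2$ and an integer $s\ge1$, one can construct an instance $I$ in time $N^{O(s)}$ such that $I$ is perfect if $\psi$ is satisfiable, and $\mathrm{val}(I)\le4\cdot2^{-s}$ otherwise.*

### 4.1 The Clause–Variable Game

By the PCP theorem [9, 10], after a polynomial-time transformation we may assume two things. Every clause of $\psi$ has three distinct variables. If $\psi$ is unsatisfiable, then every assignment falsifies at least a fixed constant fraction of the clauses.

For $t\ge1$, let $U$ be the set of $t$-tuples of clauses and $V$ the set of $t$-tuples of variables occurring in $\psi$. A *label* $\beta$ of $u\in U$ chooses one of the seven satisfying assignments for each of its clauses, so $\beta\in\Sigma=[7]^t$. A label of $v\in V$ is a string $\alpha\in\{0,1\}^t$.

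A *selector* $\sigma\in[3]^t$ picks one variable from each clause of $u$. Let $v_{u,\sigma}\in V$ be the tuple it picks, and let $\pi_{u,\sigma}(\beta)\in\{0,1\}^t$ be the values that $\beta$ gives these variables. Labels $(\beta_u)$ and $(\alpha_v)$ *satisfy* the pair $(u,\sigma)$ if $\pi_{u,\sigma}(\beta_u)=\alpha_{v_{u,\sigma}}$. We use three facts.

- **(G1)** If $\psi$ is satisfiable, some labeling satisfies all pairs.
- **(G2)** Otherwise, every labeling satisfies at most a $2^{-ct}$ fraction of the pairs, for an absolute constant $c>0$. This is Raz's parallel repetition theorem [11] applied to this game.
- **(G3)** If $\beta$ and $\beta'$ differ in at least $w$ coordinates, then $\Pr_\sigma[\pi_{u,\sigma}(\beta)=\pi_{u,\sigma}(\beta')]\le(2/3)^w$. Indeed, two different assignments to a clause agree on at most two of its variables.

### 4.2 Slots and Codewords

The obvious encoding uses a dial for each $v$, a position for each label, and a request for each $u$. It fails for two reasons.

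First, a request must accept every label of $u$, but its probes are evaluated separately. Different probes could be served by different labels. We divide each dial into many *slots*, and let a request expect each label in a pseudorandom slot. An honest chain shows the same labeling in every slot, so it loses nothing. A dishonest chain is rarely in the slots of two labels at once.

Second, a chain could stop at every label in turn. We therefore represent a label by a codeword over a small alphabet, spread over many dials. A slot then has few positions, and a chain can display only a short list of codewords while crossing it.

**Parameters.** Fix an integer constant $K$ with $2^{cK}\ge28eK$, and put

$$\theta=2^{-s},\quad g=8/\theta^2,\quad w=28s,\quad t=Kw,\quad D=6^t.$$

Let $L$ be the least prime that is at least $gD^3\,7^{2t}/\theta$. We use two standard hash families [18].

- Identify $\{0,1\}^t$ with $\mathbb F_{2^t}$. The family $\mathcal H$ has one map $h:\{0,1\}^t\to[g]$ for each field element $y$, sending $\alpha$ to the first $2s+3$ bits of $y\alpha$. For $\alpha\neq\alpha'$, we have $\Pr_h[h(\alpha)=h(\alpha')]=1/g$.
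- Number the labels in $\Sigma$ by distinct residues modulo $L$. The family $\Phi$ consists of the $L^2$ affine maps $\phi:\Sigma\to[L]$ modulo $L$. For a random $\phi$, the values $\phi(\beta)$ are uniform and pairwise independent.

**The instance.** The dials are the pairs $(v,h)\in V\times\mathcal H$. The positions are the pairs $(\tau,i)\in[L]\times[g]$ in lexicographic order, so $B=Lg$. We call $\tau$ the *slot* of the position. Dial $(v,h)$ *shows $\alpha$ in slot $\tau$* if it is at position $(\tau,h(\alpha))$.

The requests are the pairs $(u,\phi)\in U\times\Phi$. Such a request has one probe for each of the $D$ pairs $(\sigma,h)$. This probe has the dial $(v_{u,\sigma},h)$ and the set

$$\big\{\big(\phi(\beta),\,h(\pi_{u,\sigma}(\beta))\big):\beta\in\Sigma\big\}.$$

Since $t=O(s)$ and $L=2^{O(s)}$, the construction takes time $N^{O(s)}$.

**Completeness.** Take the labeling from (G1). For $\tau\in[L]$, let $a^\tau$ put each dial $(v,h)$ at position $(\tau,h(\alpha_v))$. These configurations increase strictly in every coordinate. All probes of $(u,\phi)$ are live at $a^{\phi(\beta_u)}$. Thus $I$ is perfect.

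## 5 Limits of the Lower Bounds

We give three elementary algorithms that delimit Theorems 1 and 2. The first concerns the lower threshold in Theorem 2(a), which has the form $2^{n^{1-o(1)}}$. Its exponent cannot be replaced by $1-\delta$ for a constant $\delta>0$ independent of $\epsilon$.

**Proposition 8.** *Fix $0<\epsilon<1/2$. For straight-line programs with $n\ge2$, one can distinguish $C(P)\ge(n!)^{1-\epsilon}$ from $C(P)<2^{n^{1-\epsilon}/6}$ in polynomial time.*

*Proof.* Join two threads if they contain conflicting events, and let $k'$ be the number of non-isolated threads. Isolated threads do not affect the count. In the first case, $(k')^n\ge C(P)\ge(n/e)^{(1-\epsilon)n}$, so $k'\ge n^{1-\epsilon}/3$.

The graph has a forest with at least $k'/2$ edges. Each orientation of the forest is realized by running the threads one after another in a suitable order, and different orientations give different traces. So $C(P)\ge2^{k'/2}$, and in the second case $k'<n^{1-\epsilon}/3$. ∎

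Next, the number of threads in Theorem 2(b) cannot be made constant. This follows from the classical inclusion–exclusion of Cartier and Foata [16].

**Proposition 9.** *For fixed $k$, the count $C(P)$ of a straight-line program is computable in polynomial time.*

*Proof.* Let $f(x)$ count the traces when each thread $i$ is cut after $x_i$ events, so that $f(0)=1$. For $x\ne0$, in every trace the final event of some thread can be scheduled last. Let $S$ be a nonempty set of threads with $x_i>0$. The traces in which each thread of $S$ has this property number $f(x-\mathbf 1_S)$ if their final events are pairwise non-conflicting, and $0$ otherwise. Inclusion–exclusion over $S$ gives a recurrence on at most $(n+1)^k$ values. ∎

Finally, our hardness depends on all readers agreeing on one order of the writes. Release–acquire [17] drops this requirement. Let $\mathsf{hb}$ be the transitive closure of program order and $\mathsf{rf}$. A graph is consistent under release–acquire if $\mathsf{hb}$ is acyclic, $\mathsf{mo}$ agrees with $\mathsf{hb}$, and no read has a source that is $\mathsf{mo}$-before another write that is $\mathsf{hb}$-before the read.

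**Proposition 10.** *The release–acquire execution graphs of a broadcast program can be counted in polynomial time.*

*Proof.* The first two conditions only force $\mathsf{mo}$ to follow program order. A write of thread $j$ is $\mathsf{hb}$-before a read exactly when that read, or an earlier read of the same thread, has this write or a later write of $j$ as its source. So the third condition separately constrains, for each reader and each writer, the reads of that reader from that writer's locations. The count is therefore a product over reader–writer pairs. Each factor is computed by dynamic programming along the reads, with the latest write of $j$ seen so far as the state. ∎

## 6 Related Work

The closest work is [1], which introduced the estimation problem in this form and proved the $2^{n^{1-\epsilon}}$ bound. Zhang, Majumdar, Mathur, and Ong [5] study the number of reads-from classes and its ratio to $C(P)$. They show that both are #P-hard and that neither has a polynomial-time unbiased estimator unless $\mathrm{PP}^{\mathrm{NP}}=\mathrm{PP}$. They also show that the ratio has no FPRAS unless RP = NP, by adapting the branching construction of [1]. Our bounds need no branching, and they hold on programs where the two counts coincide.

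De Colnet, Meel, and Mathur [6] give an FPRAS for counting the traces that meet a regular language over a fixed alphabet. This is consistent with our results. Our alphabets grow, and the product automaton of a program is exponential in the number of threads.

Straight-line programs are also the input of consistency testing, where each read comes with a prescribed value. Gibbons and Korach [7] proved this problem NP-complete under sequential consistency, even with one writer per location. Govind, Krishna, Sil, and Srivathsan [8] show that the single-writer case is polynomial under release–acquire. Proposition 10 and Theorem 1 give a similar contrast for counting. Since our reads have no prescribed values, the reduction cannot forbid any interleaving and must work through the number of traces alone.

Several ingredients of the proof are standard. Making optimal solutions dominate a count by replication goes back at least to Jerrum, Valiant, and Vazirani [15]. Decoding short lists of labels in the repeated clause–variable game is the method of Feige [14] and Håstad [12]. Property (G3) is a weak form of the smoothness used by Håstad [12] and Khot [13], and Lemma 11 is a form of the Johnson bound. What we add is the chain coverage problem, its connection to trace counts, and the use of slots and codewords to decode a monotone chain.

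## 7 Conclusions and Future Work

Knowing every memory access in advance does not improve the worst-case exponent of state space estimation, unless RP = NP. This does not conflict with the good empirical accuracy reported in [1]. It shows that a guarantee explaining that accuracy must rely on something other than simple control flow or a single-writer discipline.

Our programs use a growing number of locations, and we do not determine the best ratio when that number is fixed. We also leave open thread counts between constant and polylogarithmic, and whether Theorem 2(a) holds assuming only RP ≠ NP.

## A Proof of Proposition 6

**Part (a).** Let $a^1,a^2,\dots$ witness that $I$ is perfect. We schedule the writers in stages. In stage $\tau$, each writer $j$ first finishes all its blocks before block $a^\tau_j$. Then come $m$ *rounds*, in each of which every writer $j$ performs one sweep of block $a^\tau_j$. This is possible because $a^\tau_j$ strictly increases with $\tau$. The remaining writes run after the last stage.

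Consider a reader of request $q$, and choose $\tau$ with $\mathrm{cov}(q,a^\tau)=1$. Each of its locations is written exactly once in every round of stage $\tau$. For any sequence $1\le i_1\le\dots\le i_\ell\le m$, we can place its reads, in order, just after rounds $i_1,\dots,i_\ell$ of that stage. The sequence can be recovered from the sources of the reads. This reader therefore has at least

$$\binom{m+\ell-1}{\ell}\ge\frac{m^\ell}{\ell!}\ge(\mu/D)^\ell$$

different source assignments. Readers do not affect one another, so these choices multiply to $(\mu/D)^{n_R}$.

**Part (b).** For integers $y,i\ge0$ and a real $\lambda>0$ with $i\le\lambda$, we have

$$\binom{y+i}{i}\le\big(e(1+y/\lambda)\big)^{\lambda}. \tag{2}$$

For $i\geq1$, this holds because $\binom{y+i}{i}\le(e(1+y/i))^i$ and the right side increases with $i$. The case $i=0$ is trivial.

The writes can be interleaved in at most $k^{n_W}\le k^{n_R/z}$ ways. Fix one of them. Every read is then placed in a *gap* $i\in\{0,\dots,n_W\}$, meaning that exactly $i$ writes precede it.

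Define the configuration $a^{(i)}$ by letting $a^{(i)}_j$ be the block of the last write of $j$ among the first $i$ writes, or $1$ if there is none. These configurations are nondecreasing in $i$, so they form a chain. They take at most $E=|J|B\le T/z$ values, which split the gaps into at most $E$ intervals called *epochs*. Put $c_q=\max_i\mathrm{cov}(q,a^{(i)})$. Then $\mathbb E_q\,c_q\le\mathrm{val}(I)$.

Call a read of $x_p$ *live* if $p$ is live in the epoch of the read. If the $i$th write goes to $x_p$, then $p$ is live at $a^{(i)}$. Hence, in an epoch where $p$ is not live, no write to $x_p$ separates two gaps. The source of a non-live read is thus determined by its epoch.

It follows that the sources of a reader of $q$ are determined by two pieces of data.

1. *The epochs of its $\ell$ reads.* These form a nondecreasing sequence, so there are at most $\binom{\ell+E}{E}$ choices. By (2) with $\lambda=\ell/z$, this is at most $(e(1+z))^{\ell/z}\le(ek)^{\ell/z}$.

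2. *The gaps of its live reads.* The first piece determines which reads are live. Fewer than $E$ passes meet more than one epoch, and every other pass has at most $c_qD$ live reads. So the number of live reads is at most $c_q\ell+ED\le\lambda$, where $\lambda=(c_q+1/z)\ell$. Their gaps form a nondecreasing sequence in $\{0,\dots,n_W\}$. By (1), $n_W/\lambda\le M|\mathcal Q|\le k-1$. By (2), there are at most $(ek)^\lambda$ choices.

This reader therefore has at most $(ek)^{(c_q+2/z)\ell}$ source assignments. Every request has the same number of readers, so the product over all readers is at most $(ek)^{(\mathrm{val}(I)+2/z)n_R}$. Multiplying by the number of write orders proves the bound. ∎

## B Proof of Proposition 7

Completeness and the running time were shown in Section 4.2. For soundness, we use the following lemma twice.

**Lemma 11.** *Suppose $y$ events each have probability at least $p>0$, and any two of them intersect with probability at most $p^2/2$. Then $y\le2/p$.*

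*Proof.* Let $X$ be the number of events that occur, and let $\bar X=\mathbb E X\ge yp$. Then

$$\bar X^2\le\mathbb E X^2\le\bar X+y^2p^2/2\le\bar X+\bar X^2/2.$$

So $yp\le\bar X\le2$. ∎

Assume that $\psi$ is unsatisfiable, and fix a chain $\mathcal A$.

### B.1 A Chain Displays Few Labels in Each Slot

Let $\Lambda_\tau(v)$ be the set of labels $\alpha$ such that, at some configuration of $\mathcal A$, at least a $\theta$ fraction of the dials $(v,h)$ show $\alpha$ in slot $\tau$.

**Lemma 12.** *For all $v$ and $\tau$, we have $|\Lambda_\tau(v)|\le r$, where $r=2^{4s+7}$.*

*Proof.* For a configuration $a$, let $\kappa_h(a)$ be $0$, $i$, or $g+1$ according to whether dial $(v,h)$ is before slot $\tau$, at position $(\tau,i)$, or after slot $\tau$. Each $\kappa_h$ is integer-valued and monotone. Let $\bar\kappa(a)\in[0,g+1]$ be its average over $h$.

Group the configurations of $\mathcal A$ by the value $\lfloor2\bar\kappa(a)/\theta\rfloor$. There are at most $2(g+1)/\theta+1\le4g/\theta$ groups. Two configurations in one group are comparable, and their averages differ by less than $\theta/2$. So their values $\kappa_h$ differ for less than a $\theta/2$ fraction of the maps $h$.

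Fix a representative of each group. A label shown in slot $\tau$ by a $\theta$ fraction of the dials somewhere in the group is shown there by at least a $\theta/2$ fraction at the representative. A dial $(v,h)$ shows two different labels only if $h$ maps them to the same value, which has probability $1/g=(\theta/2)^2/2$. By Lemma 11, each group contributes at most $4/\theta$ labels. The total is at most $16g/\theta^2=r$. ∎

### B.2 Short Lists Support Few Labels

Say that $\beta\in\Sigma$ is *supported at $(u,\tau)$* if $\pi_{u,\sigma}(\beta)\in\Lambda_\tau(v_{u,\sigma})$ for at least a $\theta$ fraction of the selectors $\sigma$. Let $\nu_\tau(u)$ be the number of such labels. Different labels get different slots, and the chain may behave differently in every slot. We must therefore bound the expected number of supported labels, and not only the probability that one exists.

**Lemma 13.** *For every $\tau$, we have $\mathbb E_u\,\nu_\tau(u)\le\theta$.*

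*Proof.* Give each $u$ a supported label, if it has one. Give each $v$ a uniformly random member of $\Lambda_\tau(v)$, if this set is nonempty. Choose all other labels arbitrarily. In expectation, this satisfies at least a $\Pr_u[\nu_\tau(u)>0]\cdot\theta/r$ fraction of the pairs. By (G2),

$$\Pr_u[\nu_\tau(u)>0]\le2^{-ct}\,r/\theta. \tag{3}$$

Now fix $u$. Let $Y$ be a maximal set of supported labels any two of which differ in at least $w$ coordinates. Order each list $\Lambda_\tau(v)$ arbitrarily, and draw $(\sigma,i)$ uniformly from $[3]^t\times[r]$. For $\beta\in Y$, consider the event that $\pi_{u,\sigma}(\beta)$ is the $i$th entry of $\Lambda_\tau(v_{u,\sigma})$. It has probability at least $\theta/r$. By (G3), two of these events intersect with probability at most

$$\frac{(2/3)^w}{r}\le\frac{2^{-14s}}{r}\le\frac{2^{-6s-8}}{r}=\frac12\Big(\frac\theta r\Big)^2.$$

Lemma 11 gives $|Y|\le2r/\theta$. By maximality, every supported label differs from some member of $Y$ in fewer than $w$ coordinates. Hence

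$$\nu_\tau(u)\le\frac{2r}{\theta}\binom tw7^w\le\frac{2r}{\theta}(7eK)^w. \tag{4}$$

We have $2r^2/\theta^2=2^{10s+15}\le2^w$ and $t=Kw$. Multiplying (3) and (4), and using the choice of $K$, we get

$$\mathbb E_u\,\nu_\tau(u)\le\big(14eK\,2^{-cK}\big)^w\le2^{-w}\le\theta.\qquad∎$$

### B.3 Requests Rarely Mix Labels

Fix $u$. The dials probed by the request $(u,\phi)$ do not depend on $\phi$, and there are at most $D$ of them. A slot is *occupied* at a configuration if one of these dials is in it. Call $(u,\phi)$ *ambiguous* if there are labels $\beta\ne\beta'$ and a configuration of $\mathcal A$ at which both $\phi(\beta)$ and $\phi(\beta')$ are occupied.

Restricted to these dials, the chain has at most $DB=DLg$ distinct configurations. Each occupies at most $D$ slots. By pairwise independence, a union bound, and the choice of $L$,

$$\Pr_\phi[(u,\phi)\text{ is ambiguous}]\le DLg\cdot7^{2t}\cdot(D/L)^2\le\theta. \tag{5}$$

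### B.4 Bounding the Value

Suppose that $(u,\phi)$ is not ambiguous and has coverage at least $2\theta$ at some $a\in\mathcal A$. For each live probe $(\sigma,h)$, there is a label $\beta$ such that dial $(v_{u,\sigma},h)$ shows $\pi_{u,\sigma}(\beta)$ in slot $\phi(\beta)$. As the request is not ambiguous, this is the same $\beta$ for all live probes.

By averaging, for at least a $\theta$ fraction of the selectors $\sigma$, at least a $\theta$ fraction of the probes $(\sigma,h)$ are live. For each such $\sigma$, the label $\pi_{u,\sigma}(\beta)$ belongs to $\Lambda_{\phi(\beta)}(v_{u,\sigma})$. So $\beta$ is supported at $(u,\phi(\beta))$.

Each $\phi(\beta)$ is uniform in $[L]$. By Lemma 13, the fraction of requests for which such a $\beta$ exists is at most

$$\mathbb E_u\sum_{\beta\in\Sigma}\Pr_\tau[\beta\text{ is supported at }(u,\tau)]=\mathbb E_\tau\,\mathbb E_u\,\nu_\tau(u)\le\theta.$$

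Together with (5), this shows that at most a $2\theta$ fraction of the requests ever reach coverage $2\theta$ on $\mathcal A$. Hence $\mathrm{val}(I)\le4\theta$. ∎

## C Proofs of Theorems 1 and 2

Fix $0<\epsilon<1/2$. Given $\psi$ of size $N$ and an integer $s$ with $2^{-s}\le\epsilon/2$, let $I$ be the instance from Proposition 7. Put

$$z=2^s,\qquad\Gamma=2z|I|,\qquad\mu=\Gamma^{\lceil2/\epsilon\rceil},$$

and let $P=P(I,\mu,z,T)$ for some $T\ge z|J|B$. The program is built in time $N^{O(s)}\mathrm{poly}(T)$, where constants may depend on $\epsilon$. The number of threads is $k=N^{O(s)}$ and does not depend on $T$.

By (1), we have $\mu\le k\le\mu\Gamma/D$. It follows that $\Gamma\le k^{\epsilon/2}$ and $\mu/D\ge k/\Gamma\ge k^{1-\epsilon/2}$. Also, $n_R\ge(1-\epsilon/2)n$ and $T\le n\le2kTD$. Since $k\ge3$, Propositions 6 and 7 give

$$\begin{aligned}\psi\text{ satisfiable}&\implies C(P)\ge(\mu/D)^{n_R}\ge k^{(1-\epsilon)n},\\ \psi\text{ unsatisfiable}&\implies C(P)\le(ek)^{7\cdot2^{-s}n}\le k^{14\cdot2^{-s}n}.\end{aligned}\tag{6}$$

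In both cases, the readers alone can be interleaved in

$$\frac{n_R!}{(\ell!)^{M|\mathcal Q|}}\ge\Big(\frac{M|\mathcal Q|}{e}\Big)^{n_R}\ge\mu^{n_R}\ge k^{(1-\epsilon)n}$$

ways, where we used $z\ge4$. It remains to choose $s$ and $T$.

**Theorem 1(b).** Take a constant $s$ with $14\cdot2^{-s}\le\epsilon$, and $T=k^{\lceil1/\epsilon\rceil}$. This choice is allowed because $k\ge\Gamma\ge z|J|B$. The reduction runs in polynomial time, and $n\ge T$ gives $k\le n^\epsilon$. The claim follows from (6).

**Theorem 1(a).** Run the construction with $\epsilon/2$ in place of $\epsilon$, a constant $s$ with $14\cdot2^{-s}\le\epsilon/2$, and $T=z|J|B$. Then $n\le k\Gamma\le k^{1+\epsilon/4}$, so $k\ge n^{1-\epsilon/2}$. If $\psi$ is satisfiable, then

$$C(P)\ge n^{(1-\epsilon/2)^2n}\ge(n!)^{1-\epsilon}.$$

Otherwise $C(P)\le n^{\epsilon n/2}\le(n!)^\epsilon$, because $k\le n$ and $n!\ge n^{n/2}$.

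**Theorem 2(a).** Use the previous construction with $s=\lceil\log N\rceil^b$, where $b=\lceil1/\gamma\rceil$, for sufficiently large $N$. The satisfiable case is unchanged. The reduction takes quasi-polynomial time, and $\log n=O((\log N)^{b+1})$. Since $(b+1)(1-\gamma)<b$, we have

$$(\log n)^{1-\gamma}+\log(14\log n)=o(s).$$

So in the unsatisfiable case,

$$\log C(P)\le14\cdot2^{-s}\,n\log n\le n\big/2^{(\log n)^{1-\gamma}}.$$

A randomized polynomial-time distinguisher would therefore decide 3SAT in randomized quasi-polynomial time.

**Theorem 2(b).** The randomized Exponential Time Hypothesis rules out bounded-error algorithms for 3SAT that take time $2^{o(v)}$ on formulas with $v$ variables. After removing repeated clauses, $N=O(v^3\log v)$. Take $s$ as for Theorem 1(b), and

$$T=\max\big(z|J|B,\ 2^{\lceil N^{1/4}\rceil}\big).$$

Then $k=N^{O(1)}\le(\log n)^d$ for a constant $d$, and the program is built in time $2^{O(N^{1/4})}=2^{o(v)}$. By (6), a randomized polynomial-time distinguisher would contradict the hypothesis. ∎
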